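# A Short Proof of the Characterization of Weak Ruspini Partitions in Gödel Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Ruspini partition is a finite family of functions $[0,1]\to[0,1]$ with constant sum $1$. Codara, D'Antona and Marra determined how much of this condition Gödel logic can express. They characterized *weak* Ruspini partitions by a finite forest and by a provable formula, and showed that every nonempty forest of the relevant kind comes from a Ruspini partition. We give a short proof of their theorem that takes from the literature only the completeness of Gödel logic. One cycle of four implications replaces the use of prime filters and subdirect products, and the maps $r\mapsto r^p$ replace barycentric subdivision. Their results on $2$-overlapping families follow in a few more lines.

*Key words:* Fuzzy set, Ruspini partition, Gödel logic.

## 1 Introduction

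Fix an integer $n\ge1$ and an indexed family
$$P=\{f_1,\dots,f_n\}$$
of *fuzzy sets*, that is, of arbitrary functions $f_i:[0,1]\to[0,1]$. We combine them into a single map $f=(f_1,\dots,f_n):[0,1]\to[0,1]^n$. The following notion is usually attributed to [1].

**Definition 1.1.** The family $P$ is a *Ruspini partition* if $f_1(x)+\dots+f_n(x)=1$ for every $x\in[0,1]$.

If $f_i(x)$ is read as the truth value of a proposition $X_i$ in the situation $x$, then $P$ has a theory, made of the formulas that are true in all situations. The question is what the Ruspini condition imposes on this theory when the logic can compare truth values but cannot add them.

Gödel logic $\mathbb G_\infty$ is such a logic. It extends intuitionistic propositional logic by the scheme $(\alpha\to\beta)\vee(\beta\to\alpha)$. All our formulas are in the variables $X_1,\dots,X_n$, so an assignment is a point $a\in[0,1]^n$. The value $\alpha(a)$ is computed by reading $X_i,\wedge,\vee,\bot,\top$ as $a_i,\min,\max,0,1$, reading $\neg\alpha$ as $\alpha\to\bot$, and setting
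$$r\to s=\begin{cases}1&\text{if } r\le s,\\ s&\text{if } r>s.\end{cases}$$
We say that $\alpha$ *holds* at $a$ if $\alpha(a)=1$. The completeness theorem [2, 3] states that $\alpha$ is provable in $\mathbb G_\infty$, written $\vdash\alpha$, exactly when it holds at every point.

The question was answered by Codara, D'Antona and Marra [4, Theorem 3.10], after a preliminary version in [5]. Their proof, the only one we know of, imports the representation of finite Gödel algebras by forests of prime filters [6]. It finds the forest of $P$ through a subdirect representation, and obtains points of coordinate sum $1$ from a barycentric subdivision. It also needs a lemma on normal forms, whose verification is left to the reader.

We prove the same theorem (Theorem 3.4) directly from the truth tables. The main saving is Lemma 2.2, which treats the order of the forest, comparison maps, preservation of truth and normal forms in one cycle of implications. Next, a power map supplies the points of sum $1$. Each of the three conditions of the theorem then reduces to the same inclusion between two finite sets.

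The definitions and theorems are those of [4], and we keep from its proof the piecewise construction of comparison maps and the use of step functions. Several other ingredients are also known, although we prove what we use. Formulas that describe an ordering of the variables come from the chain normal forms of Baaz and Veith [7]. Collapsing an upper segment of truth values to $1$, as in Lemmas 2.2 and 2.4, is a standard device; see Baaz, Preining and Zach [8, Lemmas 7 and 12, Proposition 13]. Normalization by a common exponent is used in converting betting odds to probabilities [9]. Our contribution is the shorter route to the theorem.

Section 2 relates assignments, formulas and forests. Section 3 proves the main theorem. Section 4, which is not needed for that proof, recovers the results of [4] on $2$-overlapping families.

## 2 Preliminary Results

For a subset $Q$ of a finite poset, ${\downarrow}Q$ is the set of elements less than or equal to some element of $Q$, and $\operatorname{Leaf}(Q)$ is the set of maximal elements, or *leaves*, of $Q$. The poset is a *forest* if every ${\downarrow}q$ is a chain. Its *subforests* are the sets ${\downarrow}Q$. Each minimal element is the *root* of a *tree*, formed by the elements greater than or equal to it. The *height* of a tree is the largest size of a chain in it.

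### 2.1 Assignments and comparison maps

A *pattern* of $a\in[0,1]^n$ consists of a permutation $\sigma$ of $\{1,\dots,n\}$ and signs $\preceq_0,\dots,\preceq_n\in\{<,=\}$ such that
$$0\preceq_0 a_{\sigma(1)}\preceq_1\cdots\preceq_{n-1}a_{\sigma(n)}\preceq_n1.$$
Two points with a common pattern have all their patterns in common, and are called *equivalent*. We write $[a]$ for the class of $a$, and $\mathscr F_n$ for the finite set of classes. For $0\le k\le n$, *truncating* a pattern at $\preceq_k$ means replacing all later signs by $=$.

**Definition 2.1.** We set $[a]\le[b]$ if some truncation of a pattern of $b$ is a pattern of $a$.

Choose a pattern for each class $l\in\mathscr F_n$, and put
$$\psi_l=(\bot\bowtie_0X_{\sigma(1)})\wedge(X_{\sigma(1)}\bowtie_1X_{\sigma(2)})\wedge\dots\wedge(X_{\sigma(n)}\bowtie_n\top).$$
Here $\alpha\bowtie_i\beta$ stands for $\alpha\leftrightarrow\beta$ if $\preceq_i$ is $=$, and for $(\beta\to\alpha)\to\beta$ if $\preceq_i$ is $<$. The value $(s\to r)\to s$ is $1$ if $r<s$, and is $s$ otherwise. So for either sign,
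$$(r\bowtie_i s)=1\iff r\preceq_i s\ \text{ or }\ r=s=1.\tag{2.1}$$

A *comparison map* is a function $\lambda:[0,1]\to[0,1]$ that, for some $t\in(0,1]$, restricts to an order isomorphism $[0,t]\to[0,1]$ and equals $1$ on $[t,1]$. Functions on $[0,1]$ are applied to points coordinatewise.

**Lemma 2.2.** *For $a,b\in[0,1]^n$, the following are equivalent.*

- (i) $[a]\le[b]$.
- (ii) *$a=\lambda(b)$ for some comparison map $\lambda$.*
- (iii) *Every formula that holds at $b$ holds at $a$.*
- (iv) *$\psi_{[b]}$ holds at $a$.*

**Proof.** Given $\sigma$, write $u_0,\dots,u_{n+1}$ for the sequence $0,b_{\sigma(1)},\dots,b_{\sigma(n)},1$, and $v_0,\dots,v_{n+1}$ for the corresponding sequence of $a$.

(i) ⇒ (ii). Take a pattern of $b$ whose truncation at $\preceq_k$ is a pattern of $a$. Up to index $k+1$ the two sequences have the same signs, and $v_{k+1}=\dots=v_{n+1}=1$. Linear interpolation of $u_i\mapsto v_i$, for $i\le k+1$, therefore gives an order isomorphism $[0,u_{k+1}]\to[0,1]$. Extend it by the value $1$.

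(ii) ⇒ (iii). The map $\lambda$ preserves $0$, $1$, $\min$ and $\max$. It also satisfies $\lambda(r\to s)=\lambda(r)\to\lambda(s)$. Indeed, if $r\le s$, both sides are $1$. If $r>s$, then $\lambda(r)>\lambda(s)$ or $\lambda(r)=\lambda(s)=1$, and both sides are $\lambda(s)$. Hence $\alpha(\lambda(b))=\lambda(\alpha(b))$ for every formula $\alpha$.

(iii) ⇒ (iv). By (2.1), $\psi_{[b]}$ holds at $b$.

(iv) ⇒ (i). Use the pattern chosen for $[b]$. By (2.1), for each $i$ we have $v_i\preceq_i v_{i+1}$ or $v_i=v_{i+1}=1$, so the $v_i$ are nondecreasing. Let $k$ be the last index with $v_k<1$. The first alternative holds for $i\le k$, and the second for $i>k$. Thus the truncation at $\preceq_k$ is a pattern of $a$. ∎

### 2.2 Combinatorial representation

The *support* of a point $a$ is $\{i: a_i>0\}$. We record the familiar shape of $\mathscr F_n$.

**Lemma 2.3.** *The set $\mathscr F_n$ is a forest. The classes with a given support, of size $s$, form a tree of height $s+1$. A class $[a]$ is a leaf of $\mathscr F_n$ exactly when no coordinate of $a$ is $1$.*

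**Proof.** The relation $\le$ is reflexive and transitive by Lemma 2.2(iii). In the last step of that proof the sign $\preceq_k$ is strict. Conversely, a truncation at any strict sign $\preceq_k$ is realized by raising $u_{k+1},\dots,u_n$ to $1$. So the classes in ${\downarrow}[b]$ are the truncations of one pattern at its successive strict signs. They form a chain along which the number of strict signs increases, and hence $\mathscr F_n$ is a forest.

The root of this chain is obtained by raising all nonzero coordinates of $b$ to $1$, so trees correspond to supports. The size of the chain is one more than the number of distinct coordinates of $b$ in $(0,1)$, which gives the height.

If some coordinate of $a$ is $1$, then $[a]<[a/2]$. Otherwise every pattern of $a$ ends in $<$, so it is a truncation only of itself. ∎

By Lemma 2.2(iii), each formula $\alpha$ determines a subforest $F_\alpha=\{[a]:\alpha(a)=1\}$. For $Q\subseteq\mathscr F_n$, put $\psi_Q=\bigvee_{l\in Q}\psi_l$, the empty disjunction being $\bot$. Lemma 2.2(iv) gives
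$$F_{\psi_Q}={\downarrow}Q.\tag{2.2}$$
For $A\subseteq[0,1]^n$, write $[A]=\{[a]:a\in A\}$.

**Lemma 2.4.** *We have $\alpha(a)\le\beta(a)$ for all $a\in A$ if and only if $F_\alpha\cap{\downarrow}[A]\subseteq F_\beta$.*

**Proof.** If $\alpha\le\beta$ on $A$, the subforest $F_{\alpha\to\beta}$ contains $[A]$, hence ${\downarrow}[A]$, and the inclusion follows. If instead $t=\alpha(a)>\beta(a)$ for some $a\in A$, take the comparison map $\lambda(r)=\min(1,r/t)$. Then $[\lambda(a)]\le[a]$. Since $\lambda$ commutes with formulas, $\alpha$ holds at $\lambda(a)$ and $\beta$ does not. ∎

Taking $A=[0,1]^n$ and using completeness, we get
$$\vdash\alpha\to\beta\iff F_\alpha\subseteq F_\beta.\tag{2.3}$$

### 2.3 The forest of $P$

Identifying $\alpha$ with $\beta$ whenever $\alpha\circ f=\beta\circ f$ gives a congruence on formulas. In [4], $F(P)$ is the subforest that represents this congruence under $\alpha\mapsto F_\alpha$, and $\alpha_P$ is a formula that generates it. Explicitly, the requirements are that, for all $\alpha$ and $\beta$,
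$$\alpha\circ f=\beta\circ f\iff F_\alpha\cap F(P)=F_\beta\cap F(P),\tag{2.4}$$
$$\beta\circ f=1\iff\ \vdash\alpha_P\to\beta.\tag{2.5}$$
Let $V=\{[f(x)]:x\in[0,1]\}$ be the set of classes *realized* by $P$.

**Proposition 2.5.** *Both $F(P)$ and $\alpha_P$ exist, and necessarily $F(P)=F_{\alpha_P}={\downarrow}V$.*

**Proof.** By Lemma 2.4 with $A=f([0,1])$, the subforest ${\downarrow}V$ satisfies (2.4). In particular, $\beta\circ f=1$ exactly when ${\downarrow}V\subseteq F_\beta$. So $\psi_V$ satisfies (2.5), by (2.2) and (2.3).

Conversely, (2.3)–(2.5) force $F(P)$, $F_{\alpha_P}$ and ${\downarrow}V$ to lie in the same subforests $F_\beta$, namely those with $\beta\circ f=1$. Every subforest is some $F_\beta$ by (2.2), so the three coincide. ∎

## 3 Weak Ruspini Partitions in Gödel Logic

**Definition 3.1.** The *Ruspini forest* $\mathscr R_n$ is what remains of $\mathscr F_n$ after deleting the tree of height $1$ and the leaves of the trees of height $2$. A subforest $F$ of $\mathscr F_n$ is a *Ruspini subforest* if $F\subseteq\mathscr R_n$ and $\operatorname{Leaf}(F)\subseteq\operatorname{Leaf}(\mathscr R_n)$.

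**Definition 3.2.** The family $P$ is a *weak Ruspini partition* if for each $x\in[0,1]$ there are $y\in[0,1]$, a comparison map $\lambda$ and an order automorphism $\gamma$ of $[0,1]$ with
$$\lambda(f(y))=f(x)\qquad\text{and}\qquad\sum_{i=1}^n\gamma(f_i(y))=1.$$

Lemma 2.2 interprets the first equation. The next lemma interprets the second.

**Lemma 3.3.** *A class $[a]$ is a leaf of $\mathscr R_n$ if and only if $\sum_i\gamma(a_i)=1$ for some order automorphism $\gamma$ of $[0,1]$.*

**Proof.** Let $s$ be the size of the support of $a$, and apply Lemma 2.3. If $s\le1$, both conditions say that $a$ is a standard basis vector.

If $s\ge2$, the whole tree of $[a]$ lies in $\mathscr R_n$, so $[a]$ is a leaf exactly when no coordinate is $1$. If some coordinate is $1$, the sum exceeds $1$ for every $\gamma$. If none is, the continuous function $p\mapsto\sum_i a_i^p$ tends to $s>1$ as $p\to0^+$, and to $0$ as $p\to\infty$. So $\gamma(r)=r^p$ works for some $p>0$. ∎

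We now reach the main theorem.

**Theorem 3.4** (Codara, D'Antona and Marra [4, Theorem 3.10]). *For every family $P$, the following are equivalent.*

- (i) *$P$ is a weak Ruspini partition.*
- (ii) *$F(P)$ is a Ruspini subforest.*
- (iii) *$\mathbb G_\infty$ proves*
$$\alpha_P\leftrightarrow\bigvee_{l\in\operatorname{Leaf}(F_{\alpha_P})\cap\operatorname{Leaf}(\mathscr R_n)}\psi_l.\tag{3.1}$$

*Moreover, every nonempty Ruspini subforest equals $F(P')$ for some Ruspini partition $P'=\{f'_1,\dots,f'_n\}$.*

**Proof.** Put $L=\operatorname{Leaf}(\mathscr R_n)$ and $F=F(P)=F_{\alpha_P}={\downarrow}V$. Since $F$ is a finite subforest, every $Q\subseteq F$ satisfies
$$F={\downarrow}Q\iff\operatorname{Leaf}(F)\subseteq Q.\tag{3.2}$$
In particular, $\operatorname{Leaf}(F)\subseteq V$. The three conditions now read as follows.

- By Lemmas 2.2 and 3.3, (i) says that $V\subseteq{\downarrow}(V\cap L)$, that is, $F={\downarrow}(V\cap L)$.
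- Condition (ii) says that $\operatorname{Leaf}(F)\subseteq L$, since this already implies $F\subseteq{\downarrow}L=\mathscr R_n$.
- By (2.2) and (2.3), (iii) says that $F={\downarrow}(\operatorname{Leaf}(F)\cap L)$.

By (3.2), each is equivalent to $\operatorname{Leaf}(F)\subseteq L$.

Finally, let $F'$ be a nonempty Ruspini subforest. Order automorphisms preserve patterns, so by Lemma 3.3 we can pick in each leaf of $F'$ a point of coordinate sum $1$. Let $f'$ be a step function on $[0,1]$ whose values are exactly these finitely many points. Its components form a Ruspini partition $P'$, and Proposition 2.5 gives $F(P')={\downarrow}\operatorname{Leaf}(F')=F'$. ∎

**Remark 3.5.** Nonemptiness is tacit in the statement in [4], and is used in the enumeration that follows it there. It cannot be dropped, because $F(P')$ always contains $[f'(0)]$.

## 4 Four Truth Values, and $2$-overlapping Families

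The family $P$ is *$2$-overlapping* if every $f(x)$ has at most two nonzero coordinates. Let $\mathscr T_n$ be the union of the trees of $\mathscr F_n$ of height at most $3$, and let
$$\tau_n=\bigwedge_{i<j<k}\neg(X_i\wedge X_j\wedge X_k).$$
Lemma 2.3 gives $F_{\tau_n}=\mathscr T_n$. By its completeness theorem [10], four-valued Gödel logic $\mathbb G_4$ proves exactly the formulas that hold throughout $B=\{0,\frac13,\frac23,1\}^n$.

**Theorem 4.1** ([4, Theorems 4.6 and 4.7]).

- (a) *The following are equivalent: $P$ is $2$-overlapping; $F(P)\subseteq\mathscr T_n$; $\mathbb G_4$ proves $\alpha_P\to\tau_n$.*
- (b) *The following are equivalent: $P$ is a $2$-overlapping weak Ruspini partition; $F(P)$ is a Ruspini subforest contained in $\mathscr T_n$; $\mathbb G_4$ proves both $\alpha_P\to\tau_n$ and (3.1).*
- (c) *Every nonempty Ruspini subforest contained in $\mathscr T_n$ equals $F(P')$ for some $2$-overlapping Ruspini partition $P'$.*

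**Proof.** (a) The first condition says that $V\subseteq\mathscr T_n$, which is equivalent to the second. By Lemma 2.4, the third says that $F(P)\cap{\downarrow}[B]\subseteq\mathscr T_n$. This too is equivalent to the second, because $[B]$ contains every root and $\mathscr T_n$ is a union of trees.

(b) A point with at most two nonzero coordinates is equivalent to a point of $B$, so $\mathscr T_n\subseteq[B]$. Under the conditions of (a), the forests of both sides of (3.1) therefore lie in $[B]$. By Lemma 2.4, $\mathbb G_4$ then proves (3.1) exactly when $\mathbb G_\infty$ does. Now apply Theorem 3.4.

(c) The partition supplied by Theorem 3.4 is $2$-overlapping by (a). ∎
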